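# A Variance Floor for Learning under Drift: Minimax Bounds for Non-Stationary Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits whose parameter drifts and whose action set changes from round to round. In dimension $d$, with horizon $T$ and total drift $P$, the regret rate $d^{2/3}P^{1/3}T^{2/3}$ was announced in 2019, but the upper bounds rested on a false matrix inequality. We show that this is nevertheless the minimax rate. Our estimator treats the past as the source domain of a transfer learning problem and, following Zhang, Blanchet, Ghosh and Squillante (2022), raises its smallest variances to a common floor. When $P$ is known, we obtain bounds that match up to logarithmic factors for every rank of the action sets, even against adaptive adversaries. When $P$ is unknown, we attain the same rate against oblivious adversaries. Along the way we determine the dimension dependence of dynamic regret for exp-concave losses, whose drift term is $d^{1/3}P^{2/3}T^{1/3}$ up to a factor $(\log T)^{1/3}$.

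## 1 INTRODUCTION

A seller who repeatedly chooses among products described by $d$ features faces two kinds of change. The products on offer vary from day to day, and the preferences of customers move over time. The non-stationary linear bandit models both: an action set $\mathcal X_t$ is revealed in each round, and rewards are linear in a parameter $\theta_t$ whose path has length at most $P$. Old observations reduce variance but carry bias, so the central question is how to forget them.

We aim to determine the minimax regret of this problem with no structural condition on the action sets. Our contributions are as follows.

(*i*) For exp-concave losses on any compact convex domain, we give a proper algorithm with dynamic regret $O(d\log T+(d\log T)^{1/3}P^{2/3}T^{1/3})$. It does not need to know $P$, and the exponent of $d$ is optimal.

(*ii*) For bandits with known $P$ and action sets of rank at most $r$, we determine the minimax regret up to logarithmic factors for all $(r,d,P,T)$. When $1+P\le T/d^2$, it is $\sqrt{rdT}+r^{1/2}d^{1/6}P^{1/3}T^{2/3}$.

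(*iii*) For unknown $P$, we obtain regret $\tilde O(d\sqrt T+d^{2/3}P^{1/3}T^{2/3})$ for every sequence of action sets and parameters fixed in advance.

The common reason for these results is that the right memory length depends on the direction. Frequently observed directions should be forgotten quickly, and rarely observed ones slowly.

Cheung et al. (2019) introduced the bandit problem and proved the lower bound $\Omega(d^{2/3}P^{1/3}T^{2/3})$. Matching upper bounds were claimed there for sliding windows, by Russac et al. (2019) for discounting, and by Zhao et al. (2020) for restarts. A step shared by these proofs fails (Touati and Vincent, 2020; Zhao and Zhang, 2021), although it is valid for orthogonal actions (Faury et al., 2021). The repaired analyses give $T^{3/4}$. In particular, Wang et al. (2023) obtain $\tilde O(d^{3/4}P^{1/4}T^{3/4})$ and leave the optimal rate for changing action sets open.

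For known $P$, one can also regard the drift between restarts as misspecification and apply Foster et al. (2020), which gives $\tilde O(d^{5/6}P^{1/3}T^{2/3})$. We recall this route from a 2026 preprint, for which we lack a full reference, and we claim no credit for the exponent of $T$ in that case. For unknown $P$, Wei and Luo (2021) obtain $\tilde O(dP^{1/3}T^{2/3})$ with a fixed action set. By contrast, (*iii*) allows changing action sets, and its dependence on $d$ is optimal, which improves their bound even for a fixed set.

For exp-concave losses, Baby and Wang (2021) established the rate $T^{1/3}$ with an improper learner and a factor $d^{3.5}$. Baby and Wang (2022) gave a proper learner on boxes. Zhang et al. (2025) improved the bound to $O(dP^{2/3}T^{1/3}\log T)$. Reductions to piecewise constant comparators, which we also recall from recent work, pay about $d$ per piece and lead to $d^{2/3}$. Moroshko et al. (2015) add a multiple of the identity to the covariance in online regression, but their bound involves the sum of *squared* increments and gives our rate only when the drift is evenly spread in time. Result (*i*) gives $d^{1/3}$ for every path.

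Our approach starts from the transfer learning estimator of Zhang et al. (2022). They diagonalize a matrix pencil, let an adversary distribute a bias budget over the resulting coordinates, and interpolate between source and target one coordinate at a time. Their least favorable allocation lifts the smallest source variances to a common level and leaves the others unchanged. We apply this operation after every observation. The lower bound uses their coordinate-wise two-point scheme within the block construction of Cheung et al. (2019).

Several other ingredients are borrowed. Keeping a covariance matrix away from zero is an old device in adaptive control (Parkum et al., 1992). We also use the online Newton step (Hazan et al., 2007), aggregation over restart times (Hazan and Seshadhri, 2009), the reduction of bandits to regression (Abe and Long, 1999; Foster and Rakhlin, 2020; Foster et al., 2020), optimism (Dani et al., 2008), and randomly scheduled replays (Auer et al., 2019; Wei and Luo, 2021).

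Section 2 treats a known drift budget, and Section 3 an unknown one. Full proofs are in the supplement.

## 2 KNOWN DRIFT BUDGET

Section 2.1 sets up the problem and gives the upper and lower bounds. Section 2.2 shows that pooling a window of past data is suboptimal.

### 2.1 Mathematical Framework

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, write $\|x\|_A^2=x^\top Ax$, and let $T\ge2$. The letters $c$ and $C$ denote positive universal constants.

In round $t$, the environment selects $\theta_t\in\mathbb B$ and a nonempty compact set $\mathcal X_t\subset\mathbb B$. The span of $\mathcal X_t$ has dimension at most $r$, where $1\le r\le d$. Thus $r=d$ imposes no restriction, and $K$ actions have rank at most $K$. The learner sees $\mathcal X_t$, chooses $x_t\in\mathcal X_t$, and receives $y_t\in[-1,1]$ with conditional mean $x_t^\top\theta_t$. The regret is

$$
R_T=\mathbb E\sum_{t=1}^T(v_t-x_t^\top\theta_t),\qquad v_t=\max_{x\in\mathcal X_t}x^\top\theta_t,
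$$

and the drift constraint is $\sum_{t<T}\|\theta_{t+1}-\theta_t\|\le P$.

An *adaptive* environment may base its choices in round $t$ on the earlier rounds. An *oblivious* environment fixes in advance all $\theta_t$, all $\mathcal X_t$, and the reward distribution of each action in each round.

We recall the result that motivates our estimator. In the eigenbasis of the pencil of source and target Gram matrices, let the source estimate have variances $\sigma_S^2/\lambda_i$ and the target estimate have variance $\sigma_T^2$. Suppose that the two parameters are at distance at most $U$. The optimal source weights in Theorem 2.1 of Zhang et al. (2022) can then be written as

$$
\frac{\sigma_T^2}{\sigma_T^2+\max\{\sigma_S^2/\lambda_i,\ \nu\}},
\qquad\text{where}\quad \sum_i\big(\nu-\sigma_S^2/\lambda_i\big)_+=U^2 .
$$

This is inverse-variance weighting after the source variances have been floored at $\nu$.

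Our sequential version keeps a state $(w,A)$. The estimate $w$ lies in a compact convex set $\mathcal K$, and the precision matrix satisfies $I\preceq A\preceq\Lambda I$ for a *cap* $\Lambda\ge1$. Given $x\in\mathbb B$ and $z\in\mathbb R$, the next state $(w^\sharp,A^\sharp)$ is

$$
A^+=A+xx^\top,\qquad
w^\sharp=\arg\min_{u\in\mathcal K}\big\|u-w+z(A^+)^{-1}x\big\|_{A^+},\qquad
A^\sharp=A^+\wedge\Lambda. \tag{1}
$$

Here $A^+\wedge\Lambda$ replaces each eigenvalue $\lambda$ of $A^+$ by $\min\{\lambda,\Lambda\}$. For $z=x^\top w-y$, the unprojected estimate is $(A+xx^\top)^{-1}(Aw+xy)$. It interpolates between the past and the new observation, with past variances floored at $1/\Lambda$.

#### 2.1.1 Derivation of the Upper Bound

We begin with full information. A learner picks $w_t\in\mathcal K$ and then sees a loss $f_t$.

**Assumption 2.1.** The set $\mathcal K$ has diameter at most $D$. Each $f_t$ is differentiable with $\|\nabla f_t\|\le G$ on $\mathcal K$, and $e^{-\alpha f_t}$ is concave on $\mathcal K$.

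Put $\beta=\frac12\min\{\alpha,1/(4GD)\}$. Rescaling the domain leaves $\beta$ unchanged, so we describe the algorithm for $D=1$.

An *expert* is specified by a cap $\Lambda$ and integers $k_2,\dots,k_T\ge0$. It starts from $(w_0,I)$, where $w_0\in\mathcal K$ is fixed. In round $t$ it resets $k_t$ times (with $k_1=0$), predicts $w$, and applies (1) with $x=\beta\nabla f_t(w)$ and $z=1$. We consider two versions of the reset, each with an associated number $B$:

- A *hard* reset maps $(w,A)$ to $(w_0,I)$. Here $B=1+(d+1)\log T$.
- A *soft* reset maps $(w,A)$ to $(w,(A+I)/2)$. Here $B=1+2d+2\log T$.

The prior on experts takes $\Lambda$ uniform on the powers of two in $[1,T]$, and takes the $k_t$ independent with $\Pr(k_t=k)=(1-1/T)T^{-k}$. The learner plays the average of the experts' predictions, with weights proportional to the prior times $\exp(-\alpha\cdot\text{past loss})$.

With hard resets, experts that share a cap and a last reset time have the same state. Each round therefore needs $O(T\log T)$ updates of the form (1). We make no efficiency claim for soft resets.

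**Theorem 2.1.** *Under Assumption 2.1, for either version and every $u_1,\dots,u_T\in\mathcal K$ with path length at most $P$,*

$$
\sum_{t=1}^T\big(f_t(w_t)-f_t(u_t)\big)\le\frac1{2\beta}\left[4+(d+1)\log T+4\left(\frac{BP^2T}{D^2}\right)^{1/3}\right].
$$

*Sketch of Proof*: We track $E=\|w-u_t\|_A^2$. The cap costs only $1/\Lambda$ per round, with no factor of $d$. In return, a comparator step of length $\delta$ changes $\sqrt E$ by at most $\sqrt\Lambda\,\delta$. We compare with the expert that resets whenever $E\ge B$, and the resulting drop in $E$ pays for each reset. What remains is $T/\Lambda+2\sqrt{B\Lambda}\,P$, which we minimize over $\Lambda$. $\square$

For the bandit problem, we run this learner on $\mathcal K=\mathbb B$ with $f_t(w)=(x_t^\top w-y_t)^2$. Following Foster et al. (2020), we draw $x_t$ from a distribution $p$ on $\mathcal X_t$ that maximizes

$$
\mathbb E_p[x^\top w_t]+\gamma^{-1}\log\det\mathbb E_p[xx^\top], \tag{2}
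$$

where the determinant is taken on the span of $\mathcal X_t$. When $d$ is so large that online gradient descent has the better guarantee, we use it as the learner instead.

**Theorem 2.2.** *Given $(r,P,T)$, there is a choice of $\gamma$ such that, in every adaptive environment,*

$$
R_T\le C\sqrt{rT\,\min\Big\{d\log T+(BP^2T)^{1/3},\ \sqrt{(1+P)T}\Big\}} .
$$

*Sketch of Proof*: The optimality condition for (2) bounds the regret of a round by $(r+1)/\gamma$ plus $\gamma/2$ times the squared prediction error. Theorem 2.1 bounds the sum of these errors. $\square$

#### 2.1.2 Derivation of the Lower Bound

Define

$$
\Psi=\min\Big\{d+(dP^2T)^{1/3},\ \sqrt{(1+P)T}\Big\}.
$$

**Theorem 2.3.** *Let $1\le r\le d$ and $0\le P\le T-1$.*

1. *For every bandit algorithm there is an oblivious environment with $R_T\ge c\min\{T,\sqrt{rT\Psi}\}$.*
2. *For every online regression algorithm, even one that sees $x_t$ before predicting an arbitrary $\hat y_t\in\mathbb R$, there are $x_t\in\mathbb B$, $y_t\in\{\pm1\}$ and comparators $u_t\in\mathbb B$ of path length at most $P$ such that*
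$$\mathbb E\sum_t\big[(\hat y_t-y_t)^2-(x_t^\top u_t-y_t)^2\big]\ge c\Psi .$$

*Sketch of Proof*: We divide the drift budget equally among time blocks and coordinates, and offer $r$ coordinates at a time. Each coordinate in each block poses a two-point testing problem that cannot be solved reliably. $\square$

Since $R_T\le2T$ always, Theorems 2.2 and 2.3 show that the minimax regret is $\min\{T,\sqrt{rT\Psi}\}$ up to a factor $O(\sqrt{\log T})$. Soft resets remove even this factor when $d\ge\log T$ and $d(\log T)^{3/2}T^{-1/2}\le P\le T/d^2-1$. In that range,

$$
\inf_{\text{algorithms}}\ \sup_{\text{environments}}R_T\ \asymp\ r^{1/2}d^{1/6}P^{1/3}T^{2/3}.
$$

The dimension factor is $d^{2/3}$ for unrestricted action sets, where the lower bound is that of Cheung et al. (2019). It is only $d^{1/6}$ for two actions per round.

**Remark 2.1.** Conditionally 1-sub-Gaussian noise $\xi_t$ costs at most a further factor $O(\sqrt{\log T})$, here and in Section 3. Using auxiliary randomness, enlarge the event $\{|\xi_t|>\sqrt{2\log(2T^2)}\}$ to one of conditional probability exactly $T^{-2}$. On this event, replace $\xi_t$ by its conditional mean given the event, which is at most $2\sqrt{\log T}$ in absolute value by Jensen's inequality. The new noise is centered and bounded, and it equals the original in all rounds with probability at least $1-1/T$. It remains to rescale the rewards.

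### 2.2 Comparison with Pooling

Sliding-window least squares pools the last $W$ observations in every direction. The next result shows that its prediction error has a worse dependence on $d$.

**Proposition 2.1.** *Let $d\ge2$ and let $T$ be a multiple of 4. Let $x_t=e_1$ in odd rounds, and let $x_t$ cycle through $e_2,\dots,e_d$ in even rounds. Let $\theta_t=\frac{t}{2T}e_1$, and let the $y_t\in\{\pm1\}$ be independent with means $x_t^\top\theta_t$. For every window $W\le T/2$ that is a multiple of the period $2(d-1)$, the sliding-window estimate $\hat\theta_t$ satisfies*

$$
\mathbb E\sum_{t>T/2}\big(x_t^\top(\hat\theta_t-\theta_t)\big)^2\ge c\,d^{2/3}T^{1/3}.
$$

On the same instance, Theorem 2.1 bounds the total squared prediction error of our learner by $O(d\log T+(dT\log T)^{1/3})$.

## 3 UNKNOWN DRIFT BUDGET

The parameter $\gamma$ in Theorem 2.2 depends on $P$. We now remove this dependence for oblivious environments. Set

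$$
L=\lfloor\log_2T\rfloor+1,\qquad \iota=4\log(2T),\qquad \bar d=d(1+\log T),
$$

$$
b=2\sqrt d+\sqrt{4+2\iota+4\bar d},\qquad \kappa=2b\sqrt{2\bar d}.
$$

Then $\sqrt{2\iota}\le\kappa\le Cd\log T$. Write $P[s,t]=\sum_{s\le i<t}\|\theta_{i+1}-\theta_i\|$.

An *optimistic copy* on an interval of $n\le T$ rounds starts from $(0,I)$ and uses $\mathcal K=\mathbb B$ and $\Lambda=\max\{1,n/d\}$. In each round of its interval it *recommends* a maximizer of $x^\top w+b\|x\|_{A^{-1}}$ over $\mathcal X_t$. Its *index* is the smaller of this maximum and 1, so it lies in $[-1,1]$. If the copy is *called*, its recommendation $x$ is played and it applies (1) with $z=x^\top w-y_t$. Otherwise its state does not change.

**Proposition 3.1.** *Consider a copy on $[s,s+n-1]$, where the decision to call it in a round is made before that round's reward is drawn. With probability at least $1-e^{-\iota}$, the following hold for every $t$ in the interval with $P[s,t]\le d/\sqrt n$:*

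1. *Its index in round $t$ is at least $v_t$.*
2. *The sum of its index minus the mean reward of its recommendation, over the rounds up to $t$ in which it is called, is at most $\kappa\sqrt n$.*

The floor is what permits drift as large as $d/\sqrt n$. Without it, the same argument tolerates only $\sqrt{d/n}$.

The algorithm runs in *epochs*. An epoch consists of consecutive *blocks* of nominal lengths $1,2,4,\dots$, and it ends as soon as an alarm is raised. A block of nominal length $n=2^k$ that starts in round $s$ proceeds as follows.

1. Each dyadic subinterval $J$ of the block is declared *active*, independently, with probability $\sqrt{|J|/n}$. Each active interval receives a fresh copy. The whole block is always active. Its copy is the *reference*, whose index we denote by $g_t$.
2. Each round receives an independent uniform label $\ell_t\in\{0,\dots,L-1\}$. If an active interval of length $2^{\ell_t}$ contains $t$, its copy is called. Otherwise the reference's recommendation is played and no copy is updated.
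3. Let $J^\circ=\{i\in J:2^{\ell_i}=|J|\}$. An alarm is raised after round $t$ if either of the following holds:

$$
\sum_{i\in J^\circ}(y_i-g_i)>\kappa\sqrt{|J|}\quad\text{for an active }J\text{ ending at }t, \tag{3}
$$

$$
\sum_{i=s}^t(g_i-y_i)>9L\kappa\sqrt n. \tag{4}
$$

The schedule and the two tests are adapted from Wei and Luo (2021). Their first test compares rewards with earlier optimistic values, which requires $v_t$ to change slowly. Test (3) instead uses the reference's index for the *current* action set. The random labels make this index independent of which shorter intervals are active.

**Theorem 3.1.** *The algorithm uses only $d$ and $T$. In every oblivious environment with path length at most $P$, in which the parameter changes at most $S$ times,*

$$
R_T\le C(\log T)^3\,\min\Big\{d\sqrt T+d^{2/3}P^{1/3}T^{2/3},\ \ d\sqrt{(1+S)T}\Big\}.
$$

*Sketch of Proof*: Test (4) controls the sum of $g_t-y_t$. If the sum of $v_t-g_t$ is large on an interval with little drift, then activating that interval triggers (3). Hence few such intervals can pass before an alarm. Conversely, an alarm certifies drift larger than $d/\sqrt n$, which pays for the epoch. $\square$

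By Theorem 2.3, the bound in terms of $P$ is optimal up to logarithmic factors for unrestricted action sets. For unknown $P$, we do not obtain the sharper rate for $r\ll d$, and we do not cover adaptive environments.

## References

- Abe, N. and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Auer, P., Gajane, P. and Ortner, R. (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- Baby, D. and Wang, Y.-X. (2021). Optimal dynamic regret in exp-concave online learning. *COLT*.
- Baby, D. and Wang, Y.-X. (2022). Optimal dynamic regret in proper online learning with strongly convex losses and beyond. *AISTATS*.
- Cheung, W. C., Simchi-Levi, D. and Zhu, R. (2019). Learning to optimize under non-stationarity. *AISTATS*.
- Dani, V., Hayes, T. and Kakade, S. (2008). Stochastic linear optimization under bandit feedback. *COLT*.
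- Faury, L., Russac, Y., Abeille, M. and Calauzènes, C. (2021). Regret bounds for generalized linear bandits under parameter drift. arXiv preprint.
- Foster, D. J., Gentile, C., Mohri, M. and Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.
- Hazan, E. and Seshadhri, C. (2009). Efficient learning algorithms for changing environments. *ICML*.
- Moroshko, E., Vaits, N. and Crammer, K. (2015). Second-order non-stationary online learning for regression. *JMLR* 16.
- Parkum, J., Poulsen, N. and Holst, J. (1992). Recursive forgetting algorithms. *International Journal of Control* 55.
- Russac, Y., Vernade, C. and Cappé, O. (2019). Weighted linear bandits for non-stationary environments. *NeurIPS*.
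- Touati, A. and Vincent, P. (2020). Efficient learning in non-stationary linear Markov decision processes. arXiv preprint.
- Wang, J., Zhao, P. and Zhou, Z.-H. (2023). Revisiting weighted strategy for non-stationary parametric bandits. *AISTATS*.
- Wei, C.-Y. and Luo, H. (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.
- Zhang, X., Blanchet, J., Ghosh, S. and Squillante, M. S. (2022). A class of geometric structures in transfer learning: Minimax bounds and optimality. *AISTATS*.
- Zhang, Y.-J., Zhao, P. and Sugiyama, M. (2025). Non-stationary online learning for curved losses: Improved dynamic regret via mixability. *ICML*.
- Zhao, P. and Zhang, L. (2021). Non-stationary linear bandits revisited. arXiv preprint.
- Zhao, P., Zhang, L., Jiang, Y. and Zhou, Z.-H. (2020). A simple approach for non-stationary linear bandits. *AISTATS*.
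- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

---

# Supplementary Material

Section A.1 proves a lemma about the update (1). Sections A.2–A.7 prove the results of the paper in the order in which they were stated.

## A Proofs and Related Results

### A.1 A Lemma on the Capped Update

Define $F(A)=\log\det A-\operatorname{tr}(A-I)/\Lambda$. Then $F(I)=0$, and $F(A)\le d\log\Lambda$ whenever $I\preceq A\preceq\Lambda I$.

**Lemma A.1.** *In the update (1), let $u\in\mathcal K$, $e=x^\top(w-u)$ and $q=x^\top(A^+)^{-1}x$. Then $I\preceq A^\sharp\preceq\Lambda I$, and*

$$
\|w^\sharp-u\|_{A^\sharp}^2\le\|w-u\|_A^2+e^2-2ze+z^2q, \tag{5}
$$

$$
\tfrac12\|x\|_{A^{-1}}^2\le q\le F(A^\sharp)-F(A)+1/\Lambda. \tag{6}
$$

*Proof.* The bounds on $A^\sharp$ are immediate. We have $A^\sharp\preceq A^+$, and projection in the norm $\|\cdot\|_{A^+}$ does not increase the distance to $u$. Hence the left side of (5) is at most

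$$
\|w-u-z(A^+)^{-1}x\|_{A^+}^2=\|w-u\|_A^2+e^2-2ze+z^2q .
$$

Let $a=\|x\|_{A^{-1}}^2\le1$. Then $q=a/(1+a)\ge a/2$, and

$$
q\le\log(1+a)=\log\det A^+-\log\det A\le F(A^+)-F(A)+1/\Lambda .
$$

The function $\lambda\mapsto\log\lambda-(\lambda-1)/\Lambda$ decreases on $[\Lambda,\infty)$, so $F(A^+)\le F(A^\sharp)$. This proves (6). $\square$

### A.2 Proof of Theorem 2.1

Take $D=1$. Lemma 3 of Hazan et al. (2007) states that, under Assumption 2.1, for all $w,u\in\mathcal K$,

$$
f_t(w)-f_t(u)\le\nabla f_t(w)^\top(w-u)-\tfrac\beta2\big(\nabla f_t(w)^\top(w-u)\big)^2 .
$$

The vector $x=\beta\nabla f_t(w)$ lies in $\mathbb B$. With $e=x^\top(w-u)$, the inequality reads

$$
2\beta\big(f_t(w)-f_t(u)\big)\le2e-e^2. \tag{7}
$$

*The potential.* Let $\Phi(E)=E$ for $0\le E\le B$, and $\Phi(E)=2\sqrt{BE}-B$ for $E\ge B$. This function is increasing and concave, and $0\le\Phi(E)\le E$. The map $\rho\mapsto\Phi(\rho^2)$ is $2\sqrt B$-Lipschitz. For a state $(w,A)$ and a comparator $u$, put

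$$
E=\|w-u\|_A^2,\qquad \Gamma=\Phi(E)-F(A).
$$

Fix a cap $\Lambda$ in the grid. Consider the expert that, in round $t$, resets until $\|w-u_t\|_A^2<B$. This takes finitely many resets, since $\|w-u_t\|^2\le1<B$. No reset occurs in round 1. Let $N$ be its total number of resets and $\tilde w_t$ its predictions. The potential changes in three ways.

*Resets.* Before a reset we have $E\ge B$. A hard reset lowers $\Phi$ by at least $B-1$ and lowers $F$ by at most $d\log T$.

A soft reset lowers $F$ by at most $d\log2$, because $(A+I)/2\succeq A/2$ and the trace does not increase. It replaces $E$ by a value at most $(E+1)/2$. By concavity, $\Phi$ falls by at least

$$
\Phi'(E)\,\frac{E-1}2=\frac{\sqrt B}2\Big(\sqrt E-\frac1{\sqrt E}\Big)\ge\frac{B-1}2 .
$$

By the choice of $B$, a reset of either type lowers $\Gamma$ by at least $\log T$.

*Updates.* When the expert predicts, $E<B$, so $\Phi(E)=E$. After the update, $\Phi(E)\le E$. Combining (7), (5) with $z=1$, and (6) gives

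$$
2\beta\big(f_t(\tilde w_t)-f_t(u_t)\big)\le\Gamma_{\text{before}}-\Gamma_{\text{after}}+1/\Lambda .
$$

*Comparator steps.* Since $A\preceq\Lambda I$, replacing $u_t$ by $u_{t+1}$ changes $\sqrt E$ by at most $\sqrt\Lambda\,\|u_{t+1}-u_t\|$. It therefore raises $\Gamma$ by at most $2\sqrt{B\Lambda}\,\|u_{t+1}-u_t\|$.

Initially $\Gamma\le1$, and at all times $\Gamma\ge-d\log T$. Summing all the changes yields

$$
2\beta\sum_t\big(f_t(\tilde w_t)-f_t(u_t)\big)+N\log T\le1+d\log T+\frac T\Lambda+2\sqrt{B\Lambda}\,P. \tag{8}
$$

*Aggregation.* By concavity of $e^{-\alpha f_t}$, the total unnormalized weight of the experts is multiplied in round $t$ by at most $e^{-\alpha f_t(w_t)}$. Hence

$$
\alpha\sum_t\big(f_t(w_t)-f_t(\tilde w_t)\big)\le\log(1/\pi),
$$

where $\pi$ is the prior mass of our expert. There are at most $T$ caps and $(1-1/T)^{T-1}\ge1/e$, so $\log(1/\pi)\le1+(N+1)\log T$. Since $2\beta\le\alpha$, adding (8) gives

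$$
2\beta\sum_t\big(f_t(w_t)-f_t(u_t)\big)\le2+(d+1)\log T+\frac T\Lambda+2\sqrt{B\Lambda}\,P. \tag{9}
$$

*Choice of the cap.* Let $M=(BP^2T)^{1/3}$ and $\Lambda^*=T/M$, with $\Lambda^*=\infty$ if $P=0$. If $\Lambda^*\ge1$, take the largest power of two not exceeding $\min\{\Lambda^*,T\}$. Then $T/\Lambda\le2+2M$ and $\sqrt{B\Lambda}\,P\le M$, and (9) gives the claim. If $\Lambda^*<1$, then $M>T$, while (7) bounds the left side of (9) by $T$. $\square$

### A.3 Proof of Theorem 2.2

Fix a round, and work in the span of $\mathcal X_t$, of dimension $r'\le r$. If $r'=0$ there is no regret. Otherwise, a maximizer $p$ of (2) exists by compactness, and $V=\mathbb E_p[xx^\top]$ is invertible on the span.

Let $x^*$ be an optimal action. Differentiating (2) at $p$ toward the point mass at $x^*$ gives

$$
x^{*\top}w_t-\mathbb E_p[x^\top w_t]\le\frac{r'-\|x^*\|_{V^{-1}}^2}{\gamma}.
$$

Put $\varepsilon_t^2=\mathbb E_p[(x^\top(w_t-\theta_t))^2]$. The Cauchy–Schwarz and Young inequalities give

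$$
x^{*\top}(\theta_t-w_t)\le\frac{\|x^*\|_{V^{-1}}^2}\gamma+\frac\gamma4\varepsilon_t^2,
\qquad
\mathbb E_p[x^\top(w_t-\theta_t)]\le\frac1\gamma+\frac\gamma4\varepsilon_t^2 .
$$

Adding the three inequalities,

$$
v_t-\mathbb E_p[x^\top\theta_t]\le\frac{r+1}\gamma+\frac\gamma2\varepsilon_t^2. \tag{10}
$$

Both $w_t$ and $\theta_t$ are determined before $x_t$ is drawn, and $y_t$ has conditional mean $x_t^\top\theta_t$. Therefore $\mathbb E\,\varepsilon_t^2=\mathbb E[f_t(w_t)-f_t(\theta_t)]$.

The losses satisfy Assumption 2.1 with $D=2$, $G=4$ and $\alpha=1/8$. Theorem 2.1 holds along every sample path, so

$$
\sum_t\mathbb E\,\varepsilon_t^2\le C\big(d\log T+(BP^2T)^{1/3}\big).
$$

Projected gradient descent with step $\eta$ has dynamic regret at most $7D^2/(4\eta)+DP/\eta+\eta TG^2/2$ (Zinkevich, 2003, Theorem 2). With the best $\eta$, this is at most $C\sqrt{(1+P)T}$.

Let $Q$ be the smaller of the two bounds, and use the corresponding learner. Summing (10) with $\gamma=\sqrt{2(r+1)T/Q}$ gives $R_T\le\sqrt{2(r+1)TQ}$. $\square$

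### A.4 Proof of Theorem 2.3

*Part 1.* Define

$$
d_0=\min\Big\{d,\Big\lfloor\sqrt{T/(1+P)}\Big\rfloor\Big\},\quad r_0=\min\{r,d_0\},\quad m=\lfloor d_0/r_0\rfloor,\quad d_1=mr_0 .
$$

Then $d_0\ge1$ and $d_0/2\le d_1\le d_0$. Let $W_0=\min\{T,(d_1T/P)^{2/3}\}$, with $W_0=T$ if $P=0$. Since $d_1^2\le T/(1+P)$, we have $W_0\ge d_1^2$. Let $W=mN$ be the smallest multiple of $m$ that is at least $W_0$, so $W\le2W_0$. Put

$$
\delta=\tfrac14\sqrt{r_0/N}=\tfrac14\sqrt{d_1/W}.
$$

Split time into blocks of length $W$. In each block, the first $d_1$ coordinates of $\theta_t$ are fixed at fresh independent uniform values in $\{\pm\delta\}$, and the other coordinates are zero. Split the first $d_1$ coordinates into $m$ groups of size $r_0$, which are offered cyclically. The action set consists of the vectors with entries $\pm r_0^{-1/2}$ on the offered group and zero elsewhere. Rewards take the values $\pm1$.

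This environment satisfies the constraints. We have $\|\theta_t\|=d_1/(4\sqrt W)\le1/4$. If $W\ge T$, there is no drift. Otherwise $W\ge(d_1T/P)^{2/3}$, and the path length is at most $(T/W)\cdot d_1/(2\sqrt W)\le P$.

Fix a block and a coordinate, and condition on all other signs. Flipping this sign changes the mean reward by $2\delta/\sqrt{r_0}$ in at most $N$ rounds. Two $\pm1$ variables with means $\mu,\mu'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(\mu-\mu')^2$. By the chain rule, the two laws of the trajectory have divergence at most $16N\delta^2/(3r_0)=1/3$.

By Pinsker's inequality, their total variation distance is below $1/2$. Thus, whenever the coordinate is offered, the learner chooses the wrong sign with probability at least $1/4$. Each wrong sign costs $2\delta/\sqrt{r_0}$. Averaging over all signs,

$$
R_T\ge\frac{T\delta\sqrt{r_0}}2\ge c\sqrt{r_0T\cdot\frac{d_1T}{W_0}}\ge c\sqrt{r_0T\Psi_0},
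\qquad \Psi_0=\max\{d_0,(d_0P^2T)^{1/3}\}.
$$

Some fixed choice of signs attains at least this average.

If $d_0=d$, then $r_0=r$ and $\Psi_0\ge\Psi/2$, as required. If $d_0<d$, then $d_0\ge\frac12\sqrt{T/(1+P)}$. It follows that $\Psi_0\ge c\sqrt{(1+P)T}$, using the first term of $\Psi_0$ when $P\le1$ and the second when $P>1$. For $r_0=r$ we obtain $R_T\ge c\sqrt{rT\Psi}$. For $r_0=d_0$ we have $r_0\Psi_0\ge cT$, and so $R_T\ge cT$.

*Part 2.* Use the construction with $r=1$, in which the action set is $\{\pm e_{i_t}\}$. A regression algorithm yields a bandit algorithm as follows. Give it the feature $e_{i_t}$, play the sign of its forecast $\hat y_t$, and return the reward multiplied by that sign. The returned label has mean $e_{i_t}^\top\theta_t$ whichever action was played.

The regret of the round is at most $2|\hat y_t-e_{i_t}^\top\theta_t|$. Since $\Psi\le T$, Part 1 and the Cauchy–Schwarz inequality give

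$$
\mathbb E\sum_t(\hat y_t-e_{i_t}^\top\theta_t)^2\ge c\Psi .
$$

The left side is the expected dynamic regret against $u_t=\theta_t$. Some realization of the signs and labels attains at least this average. $\square$

### A.5 Proof of Proposition 2.1

In an even round, the forecast averages $W/(2(d-1))$ independent symmetric signs. Its mean squared error is therefore $2(d-1)/W$. In an odd round, the averaged observations have mean age at least $W/2$, so the bias is at least $W/(4T)$ in absolute value. There are $T/4$ rounds of each parity after time $T/2$. The total error is at least

$$
\frac T4\left(\frac{2(d-1)}W+\frac{W^2}{16T^2}\right)\ge\frac{3T}4\left(\frac{(d-1)^2}{16T^2}\right)^{1/3},
$$

by the inequality of arithmetic and geometric means. $\square$

### A.6 Proof of Proposition 3.1

Let $(w_t,A_t)$ be the state at the start of round $t$, and let $E_t=\|w_t-\theta_t\|_{A_t}^2$. Summing (6) over the called rounds gives

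$$
\sum q_t\le d\log\Lambda+n/\Lambda\le\bar d. \tag{11}
$$

We show that $E_t\le b^2$ whenever $P[s,t]\le d/\sqrt n$. If $n\le d$, then $A_t=I$ and $E_t\le4$. Assume therefore that $\Lambda=n/d$.

In a called round, let $e_t=x_t^\top(w_t-\theta_t)$ and $\xi_t=y_t-x_t^\top\theta_t$. Then $z=e_t-\xi_t$ and $|z|\le2$. In the other rounds put $e_t=\xi_t=q_t=0$. By (5),

$$
E_t^-:=\|w_{t+1}-\theta_t\|_{A_{t+1}}^2\le E_t+(2e_t\xi_t-e_t^2)+4q_t .
$$

By Hoeffding's lemma, $\exp\sum_i(e_i\xi_i-e_i^2/2)$ is a supermartingale. Ville's inequality shows that, with probability at least $1-e^{-\iota}$, all partial sums of $2e_i\xi_i-e_i^2$ are at most $2\iota$. We work on this event.

The cap gives $\sqrt{E_{t+1}}-\sqrt{E_t^-}\le\sqrt\Lambda\,\|\theta_{t+1}-\theta_t\|$. Consequently,

$$
E_{t+1}-E_t^-\le2\sqrt{E_{t+1}}\Big(\sqrt{E_{t+1}}-\sqrt{E_t^-}\Big)\le2\sqrt{\Lambda E_{t+1}}\,\|\theta_{t+1}-\theta_t\| .
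$$

Let $M=\max_{s\le i\le t}E_i$. We have $E_s\le4$ and $\sqrt\Lambda\,P[s,t]\le\sqrt d$. Summing the last two displays up to the round attaining $M$ gives

$$
M\le4+2\iota+4\bar d+2\sqrt{dM}.
$$

Hence $\sqrt M\le b$.

It follows that $|x^\top(w_t-\theta_t)|\le b\|x\|_{A_t^{-1}}$ for every $x$. Since $v_t\le1$, this proves the first claim. It also shows that the index exceeds the mean reward of the recommendation $x$ by at most $2b\|x\|_{A_t^{-1}}$. By (6), (11) and the Cauchy–Schwarz inequality, the sum of these terms over called rounds is at most $2b\sqrt{2n\bar d}=\kappa\sqrt n$. $\square$

### A.7 Proof of Theorem 3.1

Extend the environment beyond $T$ by repeating round $T$. Since the environment is oblivious, the reward in round $t$ can be represented as a fixed function of the action and an independent uniform variable $\omega_t$.

In Steps 1–4 we condition on the history before a block that starts at $s$ and has nominal length $n=2^k$. Its epoch has already lasted $n-1$ rounds, so $n\le T$ and $k\le L-1$. Let $\tau$ be the last round actually played in the block.

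*Step 1: virtual copies.* For every dyadic subinterval $J$, active or not, define a virtual copy that is called exactly on $J^\circ$ and receives rewards generated from $\omega$. Denote its recommendations and rewards by $x_t^J$ and $y_t^J$.

The virtual copies are functions of $(\ell,\omega)$ alone, so they are independent of the activity indicators. By induction on $t$, each active copy agrees with its virtual version up to time $\tau$. In particular, the reference index $g_t$ and the reference recommendation $x_t^{\mathrm{ref}}$ are defined on the whole block. Put

$$
h_t=v_t-g_t,\qquad \Delta_t=g_t-\theta_t^\top x_t^{\mathrm{ref}},\qquad h(J)=\sum_{t\in J}h_t .
$$

Both $h_t$ and $\Delta_t$ lie in $[-2,2]$, and both are determined before $\ell_t$ is drawn.

*Step 2: the good event.* Consider the following statements, in which $J$ ranges over all dyadic subintervals of the block.

- (a) The conclusions of Proposition 3.1 hold for every virtual copy.
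- (b) $\big|\sum_{t\in J^\circ}(y_t^J-\theta_t^\top x_t^J)\big|\le\kappa\sqrt{|J|}$ for every $J$.
- (c) $\sum_{t\in J^\circ}h_t\ge h(J)/L-\kappa\sqrt{|J|}$ for every $J$.
- (d) $\sum_{s\le i\le t,\ \ell_i=k}\Delta_i\ge L^{-1}\sum_{i=s}^t\Delta_i-\kappa\sqrt n$ for every $t$ in the block.
- (e) $\sum_{i=s}^t(x_i^\top\theta_i-y_i)\le\kappa\sqrt n$ for every $t\le\tau$.
- (f) $\sum_{J\text{ active}}\sqrt{|J|}\le(2L+\iota)\sqrt n$.

Statements (b)–(e) concern martingales whose increments lie, conditionally, in intervals of length at most 2. Since $\kappa\ge\sqrt{2\iota}$, the maximal Azuma–Hoeffding inequality bounds each one-sided failure probability by $e^{-\iota}$.

For (f), the sum $X=\sum_{J\text{ active}}\sqrt{|J|/n}$ has independent terms in $[0,1]$ and mean $k+1\le L$. Thus $\mathbb Ee^X\le e^{2L}$, and Markov's inequality gives failure probability at most $e^{-\iota}$.

There are $2n-1$ dyadic intervals. All the statements therefore hold except with probability at most $8Te^{-\iota}\le T^{-3}$.

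*Step 3: an alarm certifies drift.* Assume (a)–(f), and suppose that $P[s,t]\le d/\sqrt n$ for some $t\le\tau$. Then Proposition 3.1 applies to every copy up to time $t$. In particular $g_i\ge v_i$ for $i\le t$, so (b) rules out (3).

By (a) and (d), $\sum_{i=s}^t\Delta_i\le2L\kappa\sqrt n$. If the reference's recommendation is played in round $i$, then $g_i-x_i^\top\theta_i=\Delta_i$. If another copy is called, then

$$
g_i-x_i^\top\theta_i\le\Delta_i+(v_i-x_i^\top\theta_i).
$$

By (a), the last term sums to at most $\kappa\sqrt{|J|}$ over the calls to the copy on $J$. Using (e), (f) and $\iota+1\le5L$, we obtain

$$
\sum_{i=s}^t(g_i-y_i)\le(4L+\iota+1)\kappa\sqrt n\le9L\kappa\sqrt n .
$$

This rules out (4). Hence, on the good event, an alarm at $\tau$ implies $P[s,\tau]>d/\sqrt n$.

*Step 4: the regret of a block.* Put $H=4L\kappa$. Call a dyadic interval $J=[t_1,t_2]$ *calm* if $P[t_1,t_2]\le d/\sqrt{|J|}$, and *rough* otherwise. Call it *revealing* if it is calm and $h(J)>H\sqrt{|J|}$. These properties do not depend on the activity indicators. Singletons are calm and not revealing.

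Partition $[s,\tau]$ into dyadic intervals of distinct lengths. The square roots of these lengths sum to at most $4\sqrt n$. Now repeatedly halve any interval that is rough or revealing. Each final interval $J$ satisfies $h(J)\le H\sqrt{|J|}$, and it is either an initial interval or half of a rough or revealing one. Therefore

$$
\sum_{t=s}^\tau h_t\le4H\sqrt n+\sqrt2H\sum_{\substack{J\subset[s,\tau]\\ \text{rough}}}\sqrt{|J|}+\sqrt2H\sum_{\substack{J\subset[s,\tau]\\ \text{revealing}}}\sqrt{|J|}. \tag{12}
$$

If $J$ is revealing, then (a)–(c) give

$$
\begin{aligned}
\sum_{t\in J^\circ}(y_t^J-g_t)
&=\sum_{t\in J^\circ}\Big[(y_t^J-\theta_t^\top x_t^J)-(v_t-\theta_t^\top x_t^J)+h_t\Big]\\
&\ge \frac{h(J)}L-3\kappa\sqrt{|J|}>\kappa\sqrt{|J|}.
\end{aligned}
$$

Let $\tau'$ be the earliest right endpoint of an active revealing interval, or the nominal end of the block if there is none. On the good event, test (3) forces $\tau\le\tau'$.

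Now condition on $(\ell,\omega)$, but not on the good event. The event $\{\max J\le\tau'\}$ depends only on the activity of intervals that end strictly before $J$ does. It is therefore independent of the activity of $J$, and

$$
\mathbb E\sum_{\substack{J\text{ revealing}\\ \max J\le\tau'}}\sqrt{\frac{|J|}n}
=\mathbb E\,\#\{J\text{ revealing and active}:\max J\le\tau'\}\le L. \tag{13}
$$

The inequality holds because every interval counted ends exactly at $\tau'$.

By test (4), $\sum_{t=s}^\tau(g_t-y_t)\le9L\kappa\sqrt n+2$ always. By optional stopping, $\sum_{t=s}^\tau(y_t-x_t^\top\theta_t)$ has mean zero. We use (12) and (13) on the good event, and the bound $\sum_{t=s}^\tau h_t\le2T$ off it. This gives

$$
\mathbb E\sum_{t=s}^\tau(v_t-x_t^\top\theta_t)\le CL^2\kappa\ \mathbb E\Bigg[\sqrt n+\sum_{\substack{J\subset[s,\tau]\\ \text{rough}}}\sqrt{|J|}\Bigg]. \tag{14}
$$

*Step 5: summing over blocks.* For real $m_0>0$, define

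$$
Z(m_0)=\frac T{\sqrt{m_0}}+\min\Big\{\frac{Pm_0}d,\ S\sqrt{m_0}\Big\}.
$$

The rough intervals of a given length $m$ that lie in the played parts of blocks are disjoint. Each contains a parameter change and drift larger than $d/\sqrt m$. There are therefore at most $\min\{T/m,\ P\sqrt m/d,\ S\}$ of them. Use the first bound for $m\ge m_0$ and either of the others for $m<m_0$. Summing the geometric series shows that the total of $\sqrt{|J|}$ over all rough intervals is at most $4Z(m_0)$.

Let $n_j$ be the nominal length of the last block of epoch $j$. The sum of $\sqrt n$ over the blocks of this epoch is at most $4\sqrt{n_j}$. The epoch lasts at least $n_j$ rounds, so $\sum_jn_j\le T$. The final epoch has $\sqrt{n_j}\le\sqrt T$, and the epochs with $n_j\ge m_0$ have $\sum\sqrt{n_j}\le T/\sqrt{m_0}$.

With probability at least $1-T^{-2}$, the good event holds in all blocks. By Step 3, each non-final epoch then contains a parameter change and drift $P_j>d/\sqrt{n_j}$. If $n_j<m_0$, this gives both $\sqrt{n_j}\le P_jm_0/d$ and $\sqrt{n_j}\le\sqrt{m_0}$. Hence

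$$
\sum_j\sqrt{n_j}\le\sqrt T+Z(m_0).
$$

On the complementary event, this sum is at most $T$.

Summing the conditional bounds (14) over all blocks gives

$$
R_T\le CL^2\kappa\big(\sqrt T+Z(m_0)\big)\qquad\text{for every }m_0>0 .
$$

Take $m_0=(dT/P)^{2/3}$ for the first bound, letting $m_0\to\infty$ if $P=0$. Take $m_0=T/(1+S)$ for the second. Since $L^2\kappa\le Cd(\log T)^3$, the theorem follows. $\square$
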